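# The Limits of Learning by Asynchronous Automata

Claude

*Autonomous unpublished manuscript*

## Abstract

Friedman and Shenker introduced the serially set-undominated set as an outer bound on the play of asynchronous learners. We prove a converse that holds for every no-regret learning algorithm. In a generic game, delays that respond to the play can make the learners converge to a mixed profile if and only if no strategy in its support is set-dominated relative to that support. The same profiles can be reached without delays, by choosing only when each player redraws her strategy and when she measures her payoff. Thus no-regret players can learn a generic game regardless of timing exactly when its serially set-undominated set is a single point.

We also study clocks that are set in advance. There suitable no-regret learners still attain the bound in every two-player game without payoff ties, but in some three-player games none do.

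## 1 Introduction

This paper asks how much of the outcome of decentralized learning is decided by the game, and how much by timing. It gives (1) an exact description, the same for all no-regret algorithms, of the profiles to which timing can lead a group of learners, (2) a necessary and sufficient condition for the outcome to be independent of timing, and (3) an account of how much freedom in the timing these conclusions require.

Synchronous learners eliminate dominated strategies iteratively, under weak assumptions [15, 17]. Friedman and Shenker [9] observed that asynchronous learners need not, because what a player meets when she tries a strategy may depend on the strategy she tries. They proposed a more cautious comparison. One strategy *set-dominates* another if its worst payoff exceeds the other's best, and iterated elimination by this rule leaves the serially set-undominated set $SU^\infty$. They gave a convergence theorem for this set and later, calling it the serially unoverwhelmed set, used it to study mechanism design for the Internet [10].

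The set is large. In the prisoner's dilemma it excludes nothing. The evidence in [9] that a large set is needed was that Stackelberg outcomes can occur, and later simulations suggested that a much smaller set might suffice [11]. The distinction matters to a designer. If $SU^\infty$ is only a loose bound, then better analysis or better algorithms might make many more mechanisms usable in networks.

We show that when timing can respond to the play, no no-regret algorithm improves on this bound. The schedule never alters the game, and it always credits a payoff to the strategy that earned it. It can only choose which of the other players' recent strategies a player meets. This power disappears if the others stop mixing. The main observation is that the same power can be used to make any departure from a chosen mixture costly in regret. Each player's mixing then supplies the means of keeping the others mixing.

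In form, the closest precedent is the theorem of Chazan and Miranker [5] on linear iterations that converge under all delays; our delays follow the model of Bertsekas and Tsitsiklis [3]. Asynchronous convergence in games has been studied for particular dynamics, including best replies [8], gradient play [18] and Q-learning [6]. Work on delayed rewards, such as [13], concerns the late arrival of the payoff from a synchronous profile, which is a different problem. Zhang et al. [20] steer arbitrary no-regret learners to equilibria by paying them. Our scheduler makes no payments and is not confined to equilibria, but unlike theirs it must know the algorithms. Set-domination has also reappeared as obvious dominance [14] and as minimax domination, whose iteration Halpern and Pass characterize epistemically [12].

Sections 2 and 3 describe games and learners, and Section 4 states the results. All proofs are in the Appendix.

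## 2 Self-Supporting Sets

There are $n\ge2$ players. Player $a$ has a finite strategy set $\Sigma_a$ and a payoff function $\Gamma_a:\Sigma\to[0,1)$, where $\Sigma=\prod_a\Sigma_a$. The game is *generic* if $\Gamma_a(i,x)\ne\Gamma_a(j,y)$ whenever $i\ne j$. Ties among the payoffs of a single strategy are allowed.

A *box* is a nonempty product $S=\prod_aS_a\subseteq\Sigma$. For $i\in\Sigma_a$ let

$$\mathrm{lo}_a(i,S)=\min_{x\in S_{-a}}\Gamma_a(i,x),\qquad \mathrm{hi}_a(i,S)=\max_{x\in S_{-a}}\Gamma_a(i,x).$$

We drop $a$ and $S$ when they are clear. The strategies that are set-undominated relative to $S$ form the box $SU(S)$, where

$$SU_a(S)=\{j\in\Sigma_a:\ \mathrm{hi}_a(j,S)\ge \mathrm{lo}_a(i,S)\text{ for all } i\in\Sigma_a\}.$$

The map $SU$ is monotone, so its iterates $SU^\ell(\Sigma)$ decrease to a fixed point $SU^\infty$.

**Definition 1** *A box $S$ is self-supporting if $S\subseteq SU(S)$. A profile $u=(u_1,\dots,u_n)$ of mixed strategies is self-supporting if its support is.*

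By monotonicity, $SU^\infty$ is the largest self-supporting box. Hence the self-supporting profiles are dense among the mixed profiles on $SU^\infty$. A pure profile is self-supporting exactly when it is a Nash equilibrium. In the prisoner's dilemma the self-supporting profiles are mutual defection and all completely mixed profiles.

## 3 Rational and No-Regret Learners

A *learner* with $m$ strategies is a rule that assigns a probability vector to each finite history of her own strategies and rewards. In her $k$th *trial* she holds a vector $p^k$, draws a strategy $x^k$ from it, and receives a reward $y^k\in[0,1]$.

Let $\mathcal F_k$ denote everything that has happened before this draw. An *environment* specifies, given $\mathcal F_k$ and for each strategy $i$, the law of what happens next if $i$ is drawn. Write $r^k(i)$ for the resulting mean reward. This is the usual randomized adaptive adversary of bandit theory, since such an adversary can sample the consequences of every $i$ before the draw.

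**Definition 2** *A learner has no regret if, in every environment and for every $i$, almost surely*

$$\limsup_{N\to\infty}\frac1N\sum_{k\le N}\big(r^k(i)-p^k\cdot r^k\big)\le0 .$$

The upper and lower densities of a set $E$ of positive integers are the upper and lower limits of $|E\cap[1,N]|/N$.

**Definition 3** *A learner is rational if, in every environment, almost surely:*

- *(R1) $\inf_k k\,p^k(i)>0$ for every $i$.*
- *(R2) $p^k(j)\to0$ whenever there are $i$ and $\gamma>0$ such that $r^k(i)\ge r^k(j)+\gamma$ for all $k$ outside a set of density zero.*

These are limiting forms of the two requirements in [9], that a learner keep experimenting and that she abandon inferior strategies. Condition (R2) is close to the domination avoidance of Nisan and Zerah [17].

A standard example is the following version of Exp3 [2, 4]. Set

$$\varepsilon_k=k^{-1/5},\qquad p^k(i)=(1-\varepsilon_k)q^k(i)+\frac{\varepsilon_k}{m},\qquad \hat r^k(i)=\frac{y^k\,\mathbf 1[x^k=i]}{p^k(i)}, \tag{1}$$

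and take $q^k(i)$ proportional to $\exp\big(k^{-1/2}\sum_{l<k}\hat r^l(i)\big)$. This learner is rational and has no regret (Lemma 1).

## 4 Multiple Learners

### 4.1 Schedules

Time runs in steps $t=1,2,\dots$, and each player's time is divided into consecutive *periods*. At the first step of a period she draws a strategy from her current vector, and she holds it until the period ends. Simultaneous draws are independent. Let $s^t$ be the profile held at step $t$, and let $\pi_a^t$ be the vector of player $a$ at that step.

A period is either a trial or *unmeasured*. An unmeasured period gives no reward and leaves her vector unchanged. When a trial ends with step $t$, she receives

$$\Gamma_a\big(s_a^t,(s_b^{\,t-d_b})_{b\ne a}\big),$$

where the integers $0\le d_b<t$ are *delays*. (Theorems 1–4 and their proofs also apply if this payoff is averaged over the steps of the trial.)

A *schedule* makes the following decisions at each step. Before the draws, it decides whether each new period is a trial, and gives each new trial a bound on its delays. After the draws, it decides which periods end with this step, and chooses their delays within the bounds. It may randomize, and it may depend on the game, the learning rules and the history. In particular, timing may depend on a player's current strategy, as it does when her route or sending rate affects her latency. For each player, the schedule and the other players together form an environment.

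**Definition 4** *A schedule is admissible for a group of learners if, almost surely and for each player:*

- *(A1) All periods have length at most some constant $K$.*
- *(A2) Her $k$th trial starts at a step $t_k=O(k)$.*
- *(A3) The delay bounds $D_k$ of her trials are tight: the upper density of $\{k:D_k>B\}$ tends to $0$ as $B\to\infty$.*

These conditions keep the schedule from freezing a player, starving her of feedback, or relying on strategies that were abandoned long ago.

**Definition 5** *Play converges to a mixed profile $u$ if, almost surely, $\frac1T\sum_{t\le T}|\pi_a^t-u_a|^2\to0$ for every $a$.*

Here $|\cdot|$ is the Euclidean norm. We first check that the bound of [9] holds in this wider model.

**Theorem 1** *In any game, for rational learners and any admissible schedule, $\pi_a^t(j)\to0$ almost surely for every $j\notin SU_a^\infty$.*

### 4.2 Learners with Delays

A schedule is *lockstep* if every period is a trial of length one. Delays are then the only source of asynchrony. Our main result identifies exactly what they can do.

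**Theorem 2** *Consider a generic game and any group of no-regret learners. There is an admissible lockstep schedule under which play converges to $u$ if and only if $u$ is self-supporting.*

The players may use different algorithms, and these may have been designed for the game at hand. Whatever they are, play can be made to converge arbitrarily close to any profile in $SU^\infty$. For example, any two no-regret learners can be taught to cooperate with probability $0.99$ in the prisoner's dilemma. For learners that are also rational, such as Exp3, Theorems 1 and 2 show that $SU^\infty$ consists of exactly the strategies that can persist.

The delays in the construction have geometrically decaying tail frequencies. After an initial phase, the mean square distance from $u$ is at most a constant times the average regret. A better regret guarantee therefore gives a faster guarantee of convergence to the scheduler's target.

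### 4.3 Learners without Delays

Delays are not essential. Changing a strategy and evaluating it are separate operations: a router may randomize every packet while measuring only some of them. Control over the times of these two operations is enough.

**Theorem 3** *Consider a generic game, any group of no-regret learners whose initial vectors have full support, and any self-supporting $u$. There is an admissible schedule with no delays under which play converges to $u$. All players have trials at the same limiting rate.*

The responsive automaton $RLA_\alpha$ of [9] has a constant step size and is not covered by Definitions 2 and 3. When strategy $i$ earns $y$, it subtracts $\min\{\alpha y\,p(j),\,p(j)-\alpha/2\}$ from each $p(j)$ with $j\ne i$ and adds the total to $p(i)$. The same construction steers it for an exponentially long time.

**Theorem 4** *Fix a generic game, a self-supporting $u$, initial vectors with full support, and $\eta>0$. There is a constant $C$ such that, for all small $\alpha$, a group of automata $RLA_\alpha$ admits a schedule with the following properties. There are no delays, periods have length at most $C$, and the players take trials in strict rotation. With probability at least $1-e^{-1/(C\alpha)}$,*

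$$|\pi_a^t-u_a|\le\eta\quad\text{for all } a \text{ and all } C/\alpha\le t\le e^{1/(C\alpha)}.$$

### 4.4 Learners That Measure Every Period

Call a schedule *plain* if every period is a trial, period lengths are bounded, and there are no delays. Plain schedules are admissible. A plain schedule is *preset* if its periods are fixed in advance, as they are in the formal model of [9].

For plain schedules our converses concern suitably chosen learners rather than all learners. Say that play *fills* $SU^\infty$ if each strategy in each $SU_a^\infty$ is held on a set of steps of positive lower density.

**Theorem 5** *For every generic game and $\eta>0$, there are rational no-regret learners and a plain schedule under which play fills $SU^\infty$ with probability at least $1-\eta$.*

With two players the clocks need not respond to anything, and they may run at the same speed. In the *staggered* schedule, player 1 starts her trials at the odd steps, and player 2 starts hers at step 1 and at the even steps.

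**Theorem 6** *For every two-player game with one-to-one payoff functions and every $\eta>0$, there are rational no-regret learners whose play under the staggered schedule fills $SU^\infty$ with probability at least $1-\eta$.*

This fails for three players. Consider a minority game with an outside option. Each player has strategies $0,1,2$. She *wins* if she plays one of $1,2$ and both opponents play the other. Strategies $1$ and $2$ pay between $0.55$ and $0.6$ on a win, and at most $0.1$ otherwise. Strategy $0$ pays between $0.5$ and $0.51$ if both opponents play $0$, and at least $0.7$ otherwise. The payoff functions can be chosen one-to-one.

**Theorem 7** *In any such game $SU^\infty=\Sigma$. However, for all no-regret learners and every preset schedule, the expected fraction of the first $T$ steps at which $s^t\ne(0,0,0)$ tends to $0$.*

Thus clocks that respond to the play are strictly more powerful than preset ones.

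### 4.5 Consequences for Design

**Corollary 1** *For a generic game the following are equivalent.*

1. *$SU^\infty$ is a single profile.*
2. *There is a profile to which all groups of rational learners converge under all admissible schedules.*
3. *Some group of no-regret learners converges to one and the same mixed profile under all admissible schedules.*

Call such a game *learnable*. Now consider a mechanism, which maps $\Sigma$ to a set of outcomes. Each player has a type that determines her utility for outcomes, so each type profile $\theta$ defines a game.

**Corollary 2** *Suppose that the games at $\theta$ and $\theta'$ are generic and learnable, with limits $s\ne s'$. Then some player whose type differs between $\theta$ and $\theta'$ strictly prefers, at $\theta$, the outcome of $s$ to that of $s'$.*

Thus the rule that the mechanism implements must be coalitionally strategyproof. Friedman and Shenker [10] derived this kind of restriction by taking $SU^\infty$ as the solution concept. Corollary 1 removes that premise: the restriction applies even to a designer who may choose the players' no-regret algorithms.

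There is a way out, at the price of the no-regret guarantee. The *patient* learner uses (1), with $q^k$ concentrated on a *leader*. Whenever $k$ is a perfect square, she resets the leader to a maximizer of $\sum_{l<k}\hat r^l(i)$. Changing strategy rarely is a familiar defence against a reactive environment [1].

**Theorem 8** *The patient learner is rational. For a group of patient learners in any game, under any admissible lockstep schedule, $\pi_a^t(j)\to0$ almost surely for every $j$ removed by iterated strict domination by pure strategies.*

Learners in the prisoner's dilemma can therefore be guaranteed to have no regret, or guaranteed to learn to defect under all admissible delays. By Theorem 2 they cannot have both guarantees.

## 5 Conclusions

When timing can respond to the play, set-domination marks the exact limit of what no-regret learning can guarantee. In generic games this limit depends only on the ordering of the payoffs, and it is the same for every algorithm. The condition that $SU^\infty$ be a single point, which [9] established for generalized serial games, is necessary as well as sufficient for an outcome that is independent of timing.

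The results for all algorithms use schedules that know the learning rules, together with either delays or unmeasured periods. Theorem 7 shows that some freedom beyond preset clocks is needed. We have not determined the exact set for preset clocks and three or more players. The learners in Theorems 5 and 6 are built for the game, and we do not claim that they satisfy the monotonicity condition used in [9, 10].

## A Appendix

Statements about sample paths hold almost surely. A sequence tends to zero *on average* if its Cesàro means do. We use two standard facts [19].

**(F1)** If $\xi_k$ is $\mathcal F_{k+1}$-measurable and $|\xi_k|\le Ck^{1/5}$, then $\sum_{k\le N}(\xi_k-E[\xi_k\mid\mathcal F_k])=o(N^{9/10})$. This follows from martingale convergence and Kronecker's lemma, since $\sum_k k^{2/5-9/5}<\infty$.

**(F2)** Events $W_k\in\mathcal F_{k+1}$ occur finitely often if and only if $\sum_kP[W_k\mid\mathcal F_k]<\infty$. This is Lévy's form of the Borel–Cantelli lemma.

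### A.1 Lemma 1

**Lemma 1** *The version of Exp3 in Section 3 is rational and has no regret.*

Proof: The argument is standard [4]. Put $\lambda_k=k^{-1/2}$, $G^k=\sum_{l\le k}\hat r^l$, and $\Phi_\lambda(G)=\lambda^{-1}\log\big(\frac1m\sum_ie^{\lambda G(i)}\big)$. Since $0\le\hat r^k(i)\le mk^{1/5}$, Hoeffding's lemma gives

$$\Phi_{\lambda_k}(G^k)-\Phi_{\lambda_k}(G^{k-1})\le q^k\cdot\hat r^k+\lambda_km^2k^{2/5}/8 .$$

The function $\Phi_\lambda(G)$ is nondecreasing in $\lambda$ and is at least $\max_iG(i)-\lambda^{-1}\log m$. Summing gives

$$G^N(i)-\sum_{k\le N}q^k\cdot\hat r^k\le O(N^{9/10}).$$

As $E[\hat r^k\mid\mathcal F_k]=r^k$, (F1) lets us replace $\hat r^k$ by $r^k$. Since $p^k-q^k\to0$, the learner has no regret.

Condition (R1) follows from (1). Under the hypothesis of (R2), (F1) gives $G^k(i)-G^k(j)\ge\gamma k/2$ for large $k$. Hence $q^k(j)\to0$ and $p^k(j)\to0$. $\square$

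### A.2 Lemma 2

**Lemma 2** *Let $S$ be a box, let the schedule be admissible, and put $\sigma_t=\sum_b\pi_b^t(\Sigma_b\setminus S_b)$. Assume either that*

*(a) the learners satisfy (R1) and $\sigma_t\to0$, or that*

*(b) the schedule is lockstep and $\sigma_t\to0$ on average.*

*Then for each player $a$ and each $i\in\Sigma_a$, the distance from $r^k(i)$ to $[\mathrm{lo}_a(i,S),\mathrm{hi}_a(i,S)]$ tends to zero on average.*

Proof: Call a strategy of player $b$ *stray* if it is outside $S_b$. The conditional probability of a stray draw at step $t$ is at most $\sigma_t$. By (F1) and (A1), the set $Z$ of steps at which someone holds a stray strategy has density zero.

Let $e_k$ be the probability, given $\mathcal F_k$ and that $a$ draws $i$, that a stray strategy of another player enters her $k$th reward. The distance in the lemma is at most $e_k$.

Fix $B\ge1$. Call trial $k$ *clean* if $D_k\le B$ and none of the $B$ steps before $t_k$ lies in $Z$. Each element of $Z$ affects at most $B$ trials, and $t_N=O(N)$. So the upper density of unclean trials is at most that of $\{k:D_k>B\}$. In a clean trial, a stray strategy can enter the reward only if it is drawn during the trial.

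In case (b), all such draws are simultaneous with that of $a$. Thus $e_k\le\sigma_k$ in clean trials. Letting $B\to\infty$ proves this case.

In case (a), the others might react to $i$, even when $i$ is rarely drawn. Fix $\eta>0$. Let $W_k$ be the event that $\sigma_t>\eta$ at some step of trial $k$, and let $w_k$ be its probability given $\mathcal F_k$ and the draw $i$. In a clean trial,

$$e_k\le K\eta+w_k .$$

Only finitely many $W_k$ occur, so (F2) gives $\sum_kp^k(i)w_k<\infty$. By (R1), $\sum_kw_k/k<\infty$. Kronecker's lemma shows that $w_k\to0$ on average. Now let $\eta\to0$ and $B\to\infty$. $\square$

### A.3 Lemma 3

This lemma is the basis of Theorems 2, 3 and 4.

**Lemma 3** *Let the game be generic, and let $u$ be self-supporting with support $S$. There is $g>0$ with the following property. Take any player $a$, any probability vector $p$ on $\Sigma_a$, and any numbers $h(i,x)$ with*

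$$|h(i,x)-\Gamma_a(i,x)|\le g\qquad(i\in\Sigma_a,\ x\in S_{-a}).$$

*Then there are distributions $\nu_i$ on $S_{-a}$ such that $r(i)=\sum_x\nu_i(x)h(i,x)$ satisfies*

$$(u_a-p)\cdot r\ \ge\ g\,|u_a-p|^2. \tag{2}$$

Proof: Let

$$v^-=\max_{i\in\Sigma_a}\mathrm{lo}(i),\qquad v^+=\min_{j\in S_a}\mathrm{hi}(j),\qquad v=\frac{v^-+v^+}2 .$$

Since $S$ is self-supporting, $v^-\le v^+$. We claim that there is $o\in S_a$ with $\mathrm{lo}(o)\le v\le\mathrm{hi}(o)$ and

$$\mathrm{lo}(i)<v\quad(i\in\Sigma_a\setminus\{o\}),\qquad \mathrm{hi}(j)>v\quad(j\in S_a\setminus\{o\}). \tag{3}$$

If $v^-<v^+$, any $o\in S_a$ will do. If $v^-=v^+$, genericity forces every strategy attaining the maximum to equal every strategy attaining the minimum, and we take this strategy as $o$. Choose $g$ so that the inequalities (3) hold with margin $4g$ for all players.

Choose $\nu_o$ so that $\Gamma_a(o,\cdot)$ has mean $v$. Then $|r(o)-v|\le g$. Put $w=u_a-p$ and

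$$z(i)=r(o)+g\,\big(w(i)-w(o)\big),$$

so that $|z(i)-v|\le3g$. For $i\ne o$ we have $\min_xh(i,x)\le v-3g$. For $j\in S_a\setminus\{o\}$ we also have $\max_xh(j,x)\ge v+3g$. We can therefore choose the remaining distributions so that $r=z$ on $S_a$ and $r\le z$ off $S_a$.

The vector $w$ is nonpositive off $S_a$, and its coordinates sum to zero. Hence $w\cdot r\ge w\cdot z=g|w|^2$. $\square$

If (2) holds in all but finitely many trials of a no-regret learner, then

$$g\sum_{k\le N}|u_a-p^k|^2\le\sum_iu_a(i)\sum_{k\le N}\big(r^k(i)-p^k\cdot r^k\big)+O(1)\le o(N). \tag{4}$$

### A.4 Lemma 4

Fix a box $S$. A *script* for player $a$ gives, as a function of her own history, a distribution $q^k$ on $S_a$. We require that $\liminf_N\frac1N\sum_{k\le N}q^k(j)>0$ for every $j\in S_a$, along every history. The *scripted learner* uses this $q^k$ in (1). The next lemma adapts the common device of following a plan with a no-regret algorithm in reserve; see for example [16].

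**Lemma 4** *Suppose that, under some plain schedule, a group of scripted learners satisfies*

$$\sum_{k\le N}q^k(j)\big(r^k(i)-r^k(j)\big)\le O(N^{9/10}) \tag{5}$$

*for every player $a$, every $j\in S_a$ and every $i\in\Sigma_a$. Then for each $\eta>0$ there are rational no-regret learners whose entire play under this schedule agrees with the scripted play with probability at least $1-\eta$.*

Proof: Each new learner computes the sums in (5) with $\hat r$ in place of $r$. She follows her script until one of them exceeds $AN^{9/10}$, and then switches permanently to a fresh copy of Exp3.

In the scripted play, (5) and (F1) show that the ratios of these estimated sums to $N^{9/10}$ have a finite supremum. So for large $A$, with probability at least $1-\eta$ nobody switches.

Now put the new learner in an arbitrary environment. If she switches, Lemma 1 applies from that trial on, and finitely many trials do not affect Definitions 2 and 3. If she never switches, (F1) shows that (5) holds. Summing (5) over $j$ and using $p^k-q^k\to0$ shows that she has no regret. Condition (R1) follows from (1).

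For (R2), note that $p^k(j)\to0$ when $j\notin S_a$. When $j\in S_a$, the hypothesis of (R2) would make the left side of (5) grow linearly, so that hypothesis cannot hold. $\square$

### A.5 Proof of Theorem 1

We use induction on $\ell$. Suppose that the probabilities of all strategies outside $S=SU^\ell(\Sigma)$ tend to zero, as is trivially true for $\ell=0$. If $j\notin SU_a(S)$, there is $i$ with $\mathrm{lo}(i)-\mathrm{hi}(j)=3\gamma>0$. By Lemma 2(a), $r^k(i)\ge r^k(j)+\gamma$ outside a set of density zero. By (R2), the probability of $j$ tends to zero. This is the assertion for $\ell+1$. $\square$

### A.6 Proof of Theorem 2

Let $S$ be the support of $u$.

*Necessity.* Suppose that play converges to $u$ under an admissible lockstep schedule. Fix $a$ and put $R_N=\frac1N\sum_{k\le N}r^k$. Then

$$\frac1N\sum_{k\le N}p^k\cdot r^k=u_a\cdot R_N+o(1).$$

The absence of regret gives $\max_iR_N(i)-u_a\cdot R_N\to0$. Thus $R_N(j)\ge R_N(i)-o(1)$ for all $j\in S_a$ and $i\in\Sigma_a$. Lemma 2(b) now gives $\mathrm{hi}(j)\ge\mathrm{lo}(i)$, so $S$ is self-supporting.

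*Sufficiency.* Let $u$ be self-supporting. The schedule uses zero delays until each player $b$ has drawn every strategy in $S_b$.

**Claim 1** *This initial phase ends.*

Proof: Otherwise there are $a$ and $j$ such that, under permanently zero delays, $a$ never draws $j$ with positive probability. Change her environment so that $j$ always pays $1$. The two processes agree until she draws $j$, so the event that she never does has the same probability. On this event $\sum_kp^k(j)<\infty$ by (F2), while

$$r^k(j)-p^k\cdot r^k\ge(1-p^k(j))(1-\max\Gamma_a).$$

This contradicts Definition 2. $\diamond$

At each later step $t$, the delay bound $D_t$ is the least $D$ such that every player $b$ has drawn every strategy in $S_b$ during steps $t-D,\dots,t-1$. It is known before the draws. Any $x\in S_{-a}$ can be presented to player $a$ using delays of at most $D_t$.

Apply Lemma 3 with $h=\Gamma_a$ and $p=\pi_a^t$. If $a$ draws $i$, the schedule samples $x$ from $\nu_i$ and chooses her delays so as to present $x$. It does this separately for each player. Then (2) holds in every later trial, and by (4) play converges to $u$.

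This argument has not used (A3), which we can now deduce from it.

**Claim 2** *The upper density of $\{t:D_t>B\}$ is at most $\sum_b\sum_{j\in S_b}(1-u_b(j))^B$.*

Proof: Fix $b$. On an enlarged probability space, couple $s_b^t$ with a variable $Y^t$ whose conditional law given the past is $u_b$. Do this so that the conditional probability of $Y^t\ne s_b^t$ is the total variation distance between $\pi_b^t$ and $u_b$. The $Y^t$ are independent with law $u_b$.

The distances tend to zero on average, so by (F1) the steps with $Y^t\ne s_b^t$ have density zero. By the strong law, the steps preceded by $B$ draws of $b$ that all differ from $j$ therefore have density $(1-u_b(j))^B$. Summing over $b$ and $j$ proves the claim. $\diamond$

Thus the schedule is admissible. $\square$

### A.7 Proof of Theorem 3

Let $S$ be the support of $u$, and take $g$ from Lemma 3. Choose $c>0$ such that $c\le\pi_a^1(j)$ and $c\le u_a(j)/2$ for all $a$ and all $j\in S_a$. Call player $a$ *ready* if her vector gives probability at least $c$ to every $j\in S_a$. Initially everyone is ready. Put $L=\lceil n/(cg)\rceil$.

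When all players other than $a$ are ready, the schedule can give $a$ a *lesson* of $L$ steps. Everyone starts a period at its first step. Player $a$ has one trial, which lasts for the whole lesson, and the others have only unmeasured periods. Having seen her draw $i$, the schedule chooses a target $x\in S_{-a}$, independently of the other draws. Each $b\ne a$ redraws at every step until she draws $x_b$, and then holds it until the lesson ends.

The probability that someone is off target at the last step is at most $n(1-c)^L\le n/(cL)\le g$. The expected fraction of steps at which someone is off target is also at most $n/(cL)$. So the mean reward $h(i,x)$ is within $g$ of $\Gamma_a(i,x)$. The schedule samples the target from the distribution $\nu_i$ of Lemma 3, and (2) holds.

The schedule runs in rounds, in each of which the players take turns. A turn consists of one lesson, followed by extra lessons for as long as the player is not ready. A player's vector changes only in her own turn. Hence the other players are always ready, and (2) holds in every trial.

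A player who is not ready has $|p^k-u_a|\ge c$. By (4), no turn is infinite. (To apply Definition 2 here, continue her environment arbitrarily on the event that she has only finitely many trials.)

Let $N_a(R)$ be the number of her lessons in the first $R$ rounds. Every extra lesson begins with her not ready, so (4) gives $N_a(R)-R=o(N_a(R))$. Thus $N_a(R)=R+o(R)$, and each player has trials at limiting rate $1/(nL)$. Periods have length at most $L$, so the schedule is admissible.

Finally, discard the $o(R)$ extra lessons. Each vector $p^k$ of player $a$ is held during at most $n$ of the remaining lessons. So (4) implies that play converges to $u$. $\square$

### A.8 Proof of Theorem 4

Let $S$ be the support of $u$. For player $a$ let

$$V(p)=\sum_{j\in S_a}u_a(j)\log\frac{u_a(j)}{p(j)} .$$

Let $V_0$ be the largest initial value among the players, and put $H=V_0+1$. There is $c>0$ such that $V(p)\le H$ implies $p(j)\ge c$ on $S_a$. Use this $c$ to define lessons as in A.7, and give them in strict rotation. If some player's value ever exceeds $H$, choose the targets arbitrarily from then on. We study the process stopped at that time.

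The floor $\alpha/2$ changes the update only by $O(\alpha^2)$. So when strategy $i$ earns $y$,

$$\Delta p(j)=\alpha y\,(\mathbf 1[i=j]-p(j))+O(\alpha^2).$$

While $V\le H$, it follows that $|\Delta V|\le C_1\alpha$ for a constant $C_1$. By (2),

$$E[\Delta V\mid\mathcal F_k]=-\alpha\,(u_a-p^k)\cdot r^k+O(\alpha^2)\le-\alpha g\,|u_a-p^k|^2+O(\alpha^2).$$

Put $\beta=\min\{\eta^2/6,\,1/3\}$. When $\beta\le V\le H$, the distance $|u_a-p|$ is bounded away from zero. So there is $\kappa>0$ such that the drift is at most $-2\kappa\alpha$ there, for all small $\alpha$.

Let $M_k$ be the martingale part of the stopped sequence $V_k=V(p^k)$. Its increments are at most $2C_1\alpha$ in absolute value. Azuma's inequality and $(x+y)^2\ge4xy$ give, for $l<k$,

$$P\big[M_k-M_l>\beta+\kappa\alpha(k-l)\big]\le\exp\!\Big(-\frac{\beta\kappa}{2C_1^2\alpha}\Big).$$

Take $C$ large. With probability at least $1-e^{-1/(C\alpha)}$, none of these events occurs for any player and any $l<k\le e^{1/(C\alpha)}$. In that case, whenever $V_l,\dots,V_{k-1}$ are all at least $\beta$ and the process has not been stopped before trial $k-1$,

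$$V_k\le V_l+\beta-\kappa\alpha(k-l).$$

An initial run of values at least $\beta$ therefore stays below $V_0+\beta$ and ends within $O(1/\alpha)$ trials. Every later run starts below $\beta+C_1\alpha\le2\beta$ and stays below $3\beta$. So the process is not stopped within the horizon, and $V\le3\beta$ after $O(1/\alpha)$ steps. Pinsker's inequality gives $|p-u_a|^2\le2V\le\eta^2$. Increasing $C$ if necessary completes the proof. $\square$

### A.9 Proof of Theorem 5

Let $S=SU^\infty$. By genericity there is $\delta>0$ such that $\mathrm{hi}_a(j,S)\ge\mathrm{lo}_a(i,S)+\delta$ whenever $j\in S_a$ and $i\ne j$. Put $Q=\sum_a|S_a|$, and choose an integer $M\ge Q/\delta$.

A *cycle* has one phase of $M$ steps for each pair $(a,j)$ with $j\in S_a$. In this phase, $a$ is to play $j$ in $M$ trials of length one. Every other player has a single trial of length $M$, in which she is to play her part of a profile attaining $\mathrm{hi}_a(j,S)$.

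This assigns each player $b$ a finite word, with one letter for each trial. The word contains every element of $S_b$. Her script repeats it forever. Call a draw a *slip* if it differs from the scripted letter. The schedule follows the cycle until the first slip, and then proceeds as follows.

1. If the slip is a draw $i$ by player $a$ in one of her own phases, the schedule prolongs her trial. This rule has priority if several players slip at once. Each $b\ne a$ is advanced through her word, by trials of length one, until her scripted letter is her part of a fixed profile attaining $\mathrm{lo}_a(i,S)$. She is held there. When all have arrived, the trial of $a$ ends.
2. After this, or after any other first slip, each player is advanced to the last letter of the current copy of her word and held there. When all have arrived, all periods end and a new cycle begins.

Whatever the draws, a cycle uses one or two copies of each word and has bounded length. So the schedule is plain. In cycle $\ell$ every trial has index at least $\ell$. Hence, at any point of that cycle, the conditional probability of a further slip within it is $O(\ell^{-1/5})$.

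Fix $a$, $j\in S_a$ and $i\ne j$, and suppose that cycle $\ell$ has no slips. In each of the $M$ trials of $a$ in phase $(a,j)$,

$$r^k(j)\ge\mathrm{hi}(j)-O(\ell^{-1/5}),\qquad r^k(i)\le\mathrm{lo}(i)+O(\ell^{-1/5}).$$

At most $Q$ of her other trials have letter $j$. The cycle therefore contributes at most $-M\delta+Q+O(\ell^{-1/5})\le O(\ell^{-1/5})$ to the sum in (5).

A cycle with a slip contributes $O(1)$. By (F1), there are $O(N^{9/10})$ such cycles among the first $N$. Thus (5) holds. The cycles without slips have density one, so the scripted play fills $S$. Lemma 4 completes the proof. $\square$

### A.10 Proof of Theorem 6

Let $S=SU^\infty$. If one player has a single strategy in $S$, so does the other, because best replies are unique. Exp3 then suffices, by Theorem 1 and (F1).

Otherwise each player will keep the other indifferent, as in belief-free equilibria of repeated games [7]. Let $a$ and $b$ be the two players, in either order. Since $\Gamma_a$ is one-to-one and $|S_b|\ge2$, we have $\mathrm{lo}(i)<\mathrm{hi}(i)$ for every $i$. In the notation of Lemma 3, this gives $v^-<v<v^+$. So for each $i\in\Sigma_a$ there is a distribution $\nu_i$, with support exactly $S_b$, such that

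$$\Gamma_a(i,\nu_i)=v\quad(i\in S_a),\qquad \Gamma_a(i,\nu_i)<v\quad(i\notin S_a).$$

Since $\Gamma_b$ is one-to-one, the last reward of $b$ reveals the strategy $i$ that $a$ held at that step. Her script takes $q=\nu_i$. In her first trial, or after a reward that is not a possible payoff of her strategy, it takes the uniform distribution on $S_b$.

Suppose that $a$ draws $i$ for a trial occupying steps $t$ and $t+1$. A trial of $b$ ends with step $t$ and reveals $i$. At step $t+1$, player $b$ draws from $\nu_i$, apart from the experimentation in (1), and $a$ then receives her reward. Thus, for $k\ge2$,

$$r^k(i)=\Gamma_a(i,\nu_i)+O(k^{-1/5}).$$

The sums in (5) are therefore at most $O(N^{4/5})$. Each strategy in $S$ has script probability bounded away from zero, so the scripted play fills $S$ by (F1). Now apply Lemma 4. $\square$

### A.11 Proof of Theorem 7

Every strategy has a best payoff of at least $0.55$ and a worst payoff of at most $0.51$. Hence $SU^\infty=\Sigma$.

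Call a trial *watched* if each opponent starts a period at some step of it other than the first. This property is fixed in advance. A trial is a *win* if the player wins at its last step. It is a *loss* if she holds $1$ or $2$ and it is not a win. Among the trials of all players that end by step $T$, let $X$ count the losses, $W$ the watched wins, and $U$ the unwatched wins.

**Claim 3** *$W\le2X+3$.*

Proof: Suppose that a watched win of $a$ ends with step $t$. Her opponents then hold the same nonzero strategy. Let $t'\ge t$ be the first step with which a trial of either opponent ends. They still hold the same strategy at $t'$, so that trial is a loss. Charge the win to it.

By the definition of a watched trial, $t'$ precedes the last step of the next watched trial of $a$. So her watched wins are charged to distinct losses, and all but possibly the last of these end by step $T$. Each loss is charged by at most two players. $\diamond$

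Consider trial $k$ of player $a$ and a strategy $j\in\{1,2\}$. Let $w$ be the probability of a win, given $\mathcal F_k$ and the draw $j$. Then $r^k(j)\le0.6w+0.1(1-w)$ and $r^k(0)\ge0.5$, so

$$r^k(0)-r^k(j)\ge0.4(1-w)-0.1w .$$

If the trial is unwatched, some opponent holds throughout it a strategy drawn no later than its first step. Given $\mathcal F_k$, that strategy is independent of the draw of $a$, and it is nonzero with probability at least $w$. Hence $r^k(0)\ge0.5+0.2w$, and

$$r^k(0)-r^k(j)\ge0.4(1-w)+0.1w .$$

Multiply by $p^k(j)$, and sum over $j$, trials and players. With Claim 3 this gives

$$E\sum_a\sum_k\big(r^k(0)-p^k\cdot r^k\big)\ \ge\ E[\,0.4X-0.1W+0.1U\,]\ \ge\ E[\,0.2X+0.1U\,]-0.3 .$$

The left side is at most $o(T)$, by Definition 2 and bounded convergence. Using Claim 3 again, $E[X+W+U]=o(T)$. These are all the completed trials with a nonzero strategy, and periods have bounded length. $\square$

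### A.12 Proof of Corollaries 1 and 2

In Corollary 1, statement 1 implies statement 2 by Theorem 1, and statement 2 implies statement 3 by Lemma 1. If $SU^\infty$ is not a single profile, it is the support of two different mixed profiles. Theorem 2 makes each of them a limit for any given no-regret learners, so statement 3 fails.

In Corollary 2, $s$ and $s'$ are the unique points of $SU^\infty$ in their games, and hence Nash equilibria. Suppose that every player whose type changes weakly prefers $s'$ at $\theta$. Put $S_a=\{s_a,s'_a\}$, and compute all payoffs at $\theta$. For every $a$ and $i$,

$$\mathrm{lo}(i)\le\Gamma_a(i,s_{-a})\le\Gamma_a(s)\le\mathrm{hi}(s_a).$$

If the type of $a$ changes, then also $\mathrm{lo}(i)\le\Gamma_a(s)\le\Gamma_a(s')\le\mathrm{hi}(s_a')$. If it does not, then $\mathrm{lo}(i)\le\Gamma_a(i,s'_{-a})\le\Gamma_a(s')\le\mathrm{hi}(s_a')$. So $S$ is self-supporting at $\theta$, and $S\subseteq SU^\infty=\{s\}$. This contradicts $s\ne s'$. $\square$

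### A.13 Proof of Theorem 8

Condition (R1) follows from (1). Under the hypothesis of (R2), (F1) shows that the estimated total of $i$ eventually stays above that of $j$. So $j$ is eventually never the leader, and $p^k(j)\to0$.

We use induction on the rounds of elimination. Suppose that the probabilities of strategies outside a box $S$ tend to zero. Then the leaders eventually lie in $S$. Suppose also that $\Gamma_a(i,x)\ge\Gamma_a(j,x)+2\gamma$ for all $x\in S_{-a}$, with $\gamma>0$.

Fix $B$. By (F1), for all $t$ outside a set of density zero, no leader changes in steps $t-B,\dots,t$, and every draw in steps $t-B,\dots,t-1$ equals the player's leader. If also $D_t\le B$, then whatever $a$ draws, she meets the other players' leaders with probability at least $1-n\varepsilon_t$. For all large such $t$ it follows that $r^t(i)\ge r^t(j)+\gamma$.

Letting $B\to\infty$ and using (A3), we find that this inequality fails only on a set of density zero. By (R2), $\pi_a^t(j)\to0$. This completes the induction. $\square$

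## References

[1] R. Arora, O. Dekel, and A. Tewari. Online bandit learning against an adaptive adversary: from regret to policy regret. In *Proc. ICML*, 2012.

[2] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Computing*, 32:48–77, 2002.

[3] D. P. Bertsekas and J. N. Tsitsiklis. *Parallel and Distributed Computation: Numerical Methods.* Prentice Hall, 1989.

[4] N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games.* Cambridge University Press, 2006.

[5] D. Chazan and W. Miranker. Chaotic relaxation. *Linear Algebra and its Applications*, 2:199–222, 1969.

[6] I. Conjeaud, G. Abel, and A. Kalogeratos. Algorithmic collusion under asynchronous price updating. arXiv:2608.01406, 2026.

[7] J. C. Ely and J. Välimäki. A robust folk theorem for the prisoner's dilemma. *Journal of Economic Theory*, 102:84–105, 2002.

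[8] R. Engelberg, A. Fabrikant, M. Schapira, and D. Wajc. Best-response dynamics out of sync: complexity and characterization. In *Proc. ACM EC*, 2013.

[9] E. J. Friedman and S. Shenker. Learning by distributed automata. Preliminary draft, May 1993.

[10] E. J. Friedman and S. Shenker. Learning and implementation on the Internet. Working paper, Rutgers University, 1998.

[11] A. Greenwald, E. J. Friedman, and S. Shenker. Learning in network contexts: experimental results from simulations. *Games and Economic Behavior*, 35:80–123, 2001.

[12] J. Y. Halpern and R. Pass. Game theory with translucent players. arXiv:1308.3778, 2013.

[13] A. Héliou, P. Mertikopoulos, and Z. Zhou. Gradient-free online learning in games with delayed rewards. arXiv:2006.10911, 2020.

[14] S. Li. Obviously strategy-proof mechanisms. *American Economic Review*, 107:3257–3287, 2017.

[15] P. Milgrom and J. Roberts. Adaptive and sophisticated learning in normal form games. *Games and Economic Behavior*, 3:82–100, 1991.

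[16] B. Monnot and G. Piliouras. Limits and limitations of no-regret learning in games. *Knowledge Engineering Review*, 32, 2017.

[17] N. Nisan and E. Zerah. Domination-avoiding learning agents cannot collude. arXiv:2606.01275, 2026.

[18] Z. Wang, X. Yi, M. M. Zavlanos, and K. H. Johansson. First- and zeroth-order learning in asynchronous games. arXiv:2508.09111, 2025.

[19] D. Williams. *Probability with Martingales.* Cambridge University Press, 1991.

[20] B. H. Zhang, G. Farina, I. Anagnostides, F. Cacciamani, S. McAleer, A. Haupt, A. Celli, N. Gatti, V. Conitzer, and T. Sandholm. Steering no-regret learners to a desired equilibrium. arXiv:2306.05221, 2023.
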